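# Network-Wide Guarantees from Full-State Prescribed Performance on Jointly Connected Links: Double Integrators with Reciprocal Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a switching topology, a prescribed performance protocol constrains only the pairs of agents that are currently linked. This paper determines what these constraints imply for all other pairs. We consider $N$ double integrators on undirected graphs that are jointly connected over windows of length at most $\nu$. Inputs are equal and opposite along active links, and exponential position and velocity bounds are assumed to hold on active links for all time.

Any two velocities then differ by at most $N-1$ times the velocity bound at every instant. Any two positions asymptotically differ by at most $N-1$ times the steady-state position bound. Over all such inputs and all dwell times, the worst-case exponent of this approach is the smaller of the prescribed rate and

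$$\gamma_N=\frac1\nu\ln\tan\Big(\frac\pi4+\frac\pi{2N}\Big).$$

The factor $N-1$ is optimal for every connected link graph when the switching is otherwise free. On a suitably switched path it is approached by the protocol of Hou and Cheng for every gain, so that protocol need not reach consensus. Without the velocity bound, three agents can separate without limit.

## I. Introduction

Prescribed performance control (PPC) keeps an error inside a shrinking bound chosen by the designer [1]. In multi-agent systems (MASs), the errors are usually differences between neighbors. Fixed graphs were treated for single integrators in [2], for double integrators in [3], and for heterogeneous agents in [4]. Separate bounds on an error and its derivative were studied for one plant in [5]. Hou and Cheng [6] imposed such full-state bounds on the links of a double-integrator MAS whose topology is only jointly connected.

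On a fixed connected graph, link bounds control every pair of agents by the triangle inequality. This argument is unavailable in the setting of [6], where the graph may be disconnected at every instant and an inactive link carries no constraint. Prescribed performance under switching was recently obtained for estimates of non-neighboring agents [7], but those agents must be within a given number of hops in the current graph. To our knowledge, the following question has not been considered: *if the specifications hold on whichever links happen to be active, what performance does the whole network have?*

One might expect the answer to depend on the gains, the dwell time and the length of the outages. We show that the worst-case steady-state answer depends on none of them. The only property of the protocol that we use is reciprocity: each active link exerts equal and opposite inputs on its two agents. The contributions are as follows.

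1. Under joint connectivity and reciprocity, full-state bounds on active links give explicit bounds for all pairs, with steady-state factor $N-1$ (Theorem 1).
2. For every gain, the protocol of [6] comes arbitrarily close to this factor, in both position and velocity, under a suitable switching signal with a dwell time (Theorem 2). Thus the consensus assertion of [6, Theorem 1] does not hold as stated, and Theorem 1 gives the exact worst-case accuracy that replaces it.
3. Among reciprocal inputs, the rate $\gamma_N$ is optimal, no restriction of the link graph lowers the factor $N-1$, and the velocity specification cannot be dropped (Theorem 3).

Some ingredients have precedents. Sums of sorted states are used for cut-balanced averaging in [8]. Our Lemma 1 is a continuous-time analogue of the permutohedron non-escaping lemma for chip-firing [9, Lemma 8.2]. Those works concern first-order processes. The main step here is a second-order comparison argument of Phragmén–Lindelöf type, in which the velocity bound excludes a growing mode. The number $e^{-2\gamma_N\nu}=\tan^2(\frac\pi4-\frac\pi{2N})$ also arises in the study of inelastic collapse on a line [10], [11]. No result of these papers is used in the proofs.

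## II. Background and Problem Formulation

### A. Notations and Graph Theory

Let $N\ge2$. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the unit vectors, and $\|\cdot\|$ for the maximum norm. For $w\in\mathbb R^N$, let $\bar w$ be the mean and $w_{(1)}\ge\dots\ge w_{(N)}$ the sorted entries. Define

$$S_k(w)=\sum_{i\le k}(w_{(i)}-\bar w),\qquad G_k(w)=w_{(k)}-w_{(k+1)},\qquad \Delta(w)=w_{(1)}-w_{(N)}.$$

These functions are continuous, $S_0=S_N=0$, and

$$G_k=2S_k-S_{k-1}-S_{k+1},\qquad \Delta=S_1+S_{N-1}.\tag{1}$$

For $0\le k\le N$, put $b_k=k(N-k)/2$ and $\mu_k=\sin(k\pi/N)$. For $1\le k\le N-1$ they satisfy

$$2b_k-b_{k-1}-b_{k+1}=1,\qquad \mu_{k-1}+\mu_{k+1}=2\cos(\pi/N)\,\mu_k.\tag{2}$$

The undirected graph $\mathcal G_{\sigma(t)}$ on $\{1,\dots,N\}$ is piecewise constant and has incidence matrix $B_{\sigma(t)}$. Its edges are called *active* at time $t$. Time is divided into *windows* $[t_m,t_{m+1})$, with $t_0=0$, $t_m\to\infty$ and $t_{m+1}-t_m\le\nu$. The signal has *dwell time* $\tau>0$ if each window splits into intervals of length at least $\tau$ on which the graph is constant.

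### B. Prescribed Performance Control

An active edge $l=(i,j)$ has errors $y_l=x_i-x_j$ and $z_l=v_i-v_j$. The full-state specification is

$$|y_l(t)|<\rho_y(t),\qquad |z_l(t)|<\rho_z(t)\qquad\text{for every edge }l\text{ active at }t,\tag{3}$$

where

$$\rho_y(t)=(\rho_y^0-p)e^{-g_yt}+p,\qquad \rho_z(t)=(\rho_z^0-q)e^{-g_zt}+q,$$

with $\rho_y^0>p>0$, $\rho_z^0>q>0$ and $g_y,g_z>0$. The protocol of [6], with gain $\phi>0$, is

$$u=-B_{\sigma(t)}F,\qquad F_l=f\Big(\frac{y_l}{\rho_y}\Big)+\phi f\Big(\frac{z_l}{\rho_z}\Big),\qquad f(s)=\frac2{1-s^2}\ln\frac{1+s}{1-s}.\tag{4}$$

It is defined only where (3) holds.

### C. Problem Formulation

The agents obey

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i\in\mathbb R,\tag{5}$$

with locally integrable inputs.

**Assumption 1.** The union of the graphs over each window is connected.

**Assumption 2 (reciprocity).** For almost all $t$, $u(t)$ lies in the range of $B_{\sigma(t)}$.

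Under Assumption 2, the inputs sum to zero over any set of agents that no active edge leaves. A trajectory of (5) on $[0,\infty)$ is *admissible* if it satisfies Assumption 2 and (3). Every solution of (4), (5) that exists for all time is admissible.

*Objective:* Under Assumption 1, find the best bounds on $\Delta(x(t))$ and $\Delta(v(t))$ that hold for all admissible trajectories.

## III. Main Results

Define the critical rate $\gamma_N$ by

$$\cosh(\gamma_N\nu)\cos(\pi/N)=1,\qquad\text{that is,}\qquad \gamma_N=\frac1\nu\ln\tan\Big(\frac\pi4+\frac\pi{2N}\Big),\tag{6}$$

with $\gamma_2=\infty$. For large $N$, $\gamma_N\sim\pi/(N\nu)$. We begin with three lemmas.

**Lemma 1.** Let $w$ be absolutely continuous on a compact interval $I$ over which the union graph is connected. Suppose that $\dot w(t)$ lies in the range of $B_{\sigma(t)}$ almost everywhere, and that $|w_i(t)-w_j(t)|\le r$ on active edges. Then $S_k(w(t))\le rb_k$ for all $t\in I$ and all $k$.

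*Proof.* Let $M_k=\max_I S_k(w(\cdot))$ and fix $1\le k\le N-1$. Consider a component $J$ of the relatively open set $\{t\in I:G_k(w(t))>r\}$. On $J$, the set of agents with the $k$ largest entries is constant, and no active edge leaves it. Since $\bar w$ is also constant, $S_k(w)$ is constant on $J$.

Connectivity gives $J\ne I$, so $J$ has an endpoint at which $G_k\le r$. Hence $M_k$ is attained at a time when $G_k\le r$, and (1) gives

$$2M_k\le M_{k-1}+M_{k+1}+r.$$

By (2), the sequence $M_k-rb_k$ is convex. It vanishes at $k=0$ and $k=N$, so it is nonpositive. ∎

**Lemma 2.** Under Assumption 1, consider an admissible trajectory, a time $t\ge0$, and $1\le k\le N-1$. There is an interval $[s_1,s_2]\ni t$, contained in some $[t_m,t_{m+2}]$, on which $S_k(x(\cdot))$ is affine. Moreover, each endpoint $s$ satisfies $s=0$ or $G_k(x(s))\le\rho_y(s)$.

*Proof.* If $G_k(x(t))\le\rho_y(t)$, take $s_1=s_2=t$. Otherwise let $J$ be the component of $\{s\ge0:G_k(x(s))>\rho_y(s)\}$ that contains $t$. On $J$, the set of the $k$ agents with the largest positions is constant, and by (3) no active edge leaves it. Its total input vanishes, and so does $\bar u$. Thus $S_k(x)$ is affine on $J$.

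By Assumption 1, $J$ contains no window. Therefore $\inf J\in[t_m,t_{m+1})$ implies $\sup J\le t_{m+2}$. The closure of $J$ is the required interval. ∎

**Lemma 3.** For $\beta\in\mathbb R$, let $\psi_\beta$ be the piecewise linear interpolant of $e^{-\beta t}$ at the nodes $t_m$, and let $\kappa=\cosh(\beta\nu)$. Then $e^{-\beta t}\le\psi_\beta(t)\le\kappa e^{-\beta t}$. If $s_1,s_2\in[t_m,t_{m+2}]$ and $\lambda\in[0,1]$, then

$$\lambda\psi_\beta(s_1)+(1-\lambda)\psi_\beta(s_2)\le\kappa\,\psi_\beta\big(\lambda s_1+(1-\lambda)s_2\big).\tag{7}$$

*Proof.* Convexity gives $\psi_\beta(t)\ge e^{-\beta t}$, and also $e^{-\beta s}\le\kappa-(s/\nu)\sinh(\beta\nu)$ for $|s|\le\nu$. By the latter inequality, a chord of the exponential over an interval containing $t$, with both endpoints within $\nu$ of $t$, has value at most $\kappa e^{-\beta t}$ at $t$. This proves the first claim.

Let $\ell$ be the chord over $[t_m,t_{m+2}]$. Since $\psi_\beta$ is convex, $\psi_\beta\le\ell$ on this interval. We also have $\ell\le\kappa\psi_\beta$ at its three nodes, and hence throughout it. As $\ell$ is affine, (7) follows. ∎

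**Theorem 1.** Under Assumption 1, every admissible trajectory satisfies

$$\Delta(v(t))\le(N-1)\rho_z(t),\qquad t\ge0.\tag{8}$$

Let $0<\beta\le g_y$ and $\beta<\gamma_N$. Define $\theta\in(0,\pi/N)$ by $\cos\theta=1/\cosh(\beta\nu)$. Then

$$\Delta(x(t))\le(N-1)p+KAe^{-\beta t},\qquad t\ge0,\tag{9}$$

where

$$A=\rho_y^0-p+\nu\rho_z^0,\qquad K=\frac{\sin((N-1)\theta/2)}{\sin(\theta/2)\cos(N\theta/2)\cos\theta}.$$

No dwell time, input bound, or further condition on the initial state is required.

*Proof.* The proof has three phases. We first bound the velocities and the initial positions, then construct a comparison sequence, and finally propagate the position bound in time.

*Phase I.* The interval $[t,t+2\nu]$ contains a window. Lemma 1 on this interval, with $w=v$ and $r=\rho_z(t)$, gives (8) by (1).

Next consider $w(t)=x(t)-tv(t)$ on $[0,t_1]$. It satisfies $\dot w=-tu$. On active edges, $|w_i-w_j|\le\rho_y^0+\nu\rho_z^0=p+A$. Lemma 1 gives

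$$S_k(x(0))\le(p+A)b_k.\tag{10}$$

*Phase II.* Let $\kappa=\cosh(\beta\nu)$, so that $\kappa\cos(\pi/N)<1$. Put

$$c_k=\frac1{2(1-\cos\theta)}\left[\frac{\cos((k-N/2)\theta)}{\cos(N\theta/2)}-1\right].$$

Then $c_0=c_N=0$, $c_k\ge0$, and direct substitution gives

$$\tfrac12(c_{k-1}+c_{k+1}+1)=c_k/\kappa,\qquad \kappa(c_1+c_{N-1})=K.\tag{11}$$

In particular, $2c_k-c_{k-1}-c_{k+1}\ge1$. Thus $c_k-b_k$ is concave with zero end values, and $c_k\ge b_k$. Inserting this in (11) and using (2) yields

$$c_k/\kappa\ge b_k.\tag{12}$$

*Phase III.* Let $\Lambda$ be the least nonnegative number such that

$$S_k(x(t))\le pb_k+Ac_k\psi_\beta(t)+\Lambda\mu_k\psi_{-\beta}(t)\tag{13}$$

for all $t\ge0$ and $0\le k\le N$. This number is finite, because $S_k(x(t))$ grows at most linearly by (8), whereas $\psi_{-\beta}(t)\ge e^{\beta t}$.

Fix $t$ and $1\le k\le N-1$, and let $s$ be an endpoint of the interval in Lemma 2. Suppose first that $G_k(x(s))\le\rho_y(s)$. Since $\beta\le g_y$, we have $\rho_y(s)\le p+A\psi_\beta(s)$. Write $S_k=\frac12(S_{k-1}+S_{k+1}+G_k)$ and apply (13) for $k\pm1$. By (2) and (11),

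$$S_k(x(s))\le pb_k+\frac{Ac_k}{\kappa}\psi_\beta(s)+\Lambda\cos(\pi/N)\,\mu_k\psi_{-\beta}(s).\tag{14}$$

If $s=0$, then (14) follows from (10) and (12). So (14) holds at both endpoints.

The function $S_k(x)$ is affine between these endpoints. Applying (7) to $\psi_\beta$ and to $\psi_{-\beta}$ gives

$$S_k(x(t))\le pb_k+Ac_k\psi_\beta(t)+\kappa\cos(\pi/N)\,\Lambda\mu_k\psi_{-\beta}(t).$$

Minimality of $\Lambda$ implies $\Lambda\le\kappa\cos(\pi/N)\Lambda$, so $\Lambda=0$. Adding (13) for $k=1$ and $k=N-1$, and using $\psi_\beta(t)\le\kappa e^{-\beta t}$ and (11), we obtain (9). ∎

**Remark 1.** Theorem 1 concerns trajectories that meet (3); it does not assert that a given protocol meets it. Edge-dependent bounds are covered by taking a common majorant. For agents in $\mathbb R^d$ with (3) imposed in any norm, the same estimates follow by applying each linear functional of norm one. The proof also allows $p=q=0$, in which case every admissible trajectory reaches consensus exponentially.

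We now show that protocol (4) does no better in the worst case. Let $n=N-1$ and consider subgraphs of the path with edges $l=(l,l+1)$. Define $y,z\in\mathbb R^n$ on all path edges. Let $L$ be the invertible $n\times n$ matrix with $2$ on the diagonal and $-1$ on the two adjacent diagonals. By (2), the vector $b=(b_1,\dots,b_n)^{\sf T}$ satisfies $Lb=\mathbf 1$. The closed loop is

$$\dot y=z,\qquad \dot z=-\sum_{l\text{ active}}F_l\,L\mathbf e_l.\tag{15}$$

It is invariant under $(y,z)\mapsto(-y,-z)$. The next lemma shows that a brief activation near the position boundary acts as a prescribed impulse.

**Lemma 4.** Let $a$ range over a compact subset of $(0,\infty)^n$. Let the segment from $z^-$ to $z^--La$ lie in a fixed compact subset of $(-q,q)^n$. Suppose that at some time $z=z^-$ and $y_l=(1-\eta/a_l)\rho_y$ for all $l$, and that all path edges are then active for a time $\delta=\eta/\ln(1/\eta)$. For small $\eta>0$, the solution of (15) exists on this interval, satisfies (3), and ends with

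$$y=\rho_y\mathbf 1+O(\eta),\qquad z=z^--La+o(1).$$

The estimates, as $\eta\to0$, are uniform in $a$, $z^-$ and the starting time.

*Proof.* Choose $q_2<q$ such that the second compact set lies in $(-q_2,q_2)^n$, and put $m_l=1-y_l/\rho_y$. As long as $\|z\|\le q_2$ and $0<m_l<1$ for all $l$, the derivatives $\dot m_l$ are uniformly bounded. Since $\delta=o(\eta)$, it follows that $m_l=(1+o(1))\eta/a_l$.

Now $f(1-m)\sim m^{-1}\ln(1/m)$ as $m\to0$, and $f(z_l/\rho_z)$ is bounded. Hence $F_l=(a_l+o(1))/\delta$. After time $s\delta$, with $0\le s\le1$, we therefore have $z=z^--sLa+o(1)$. For small $\eta$, these estimates prevent either provisional condition from failing, so they hold on the whole interval. ∎

**Theorem 2.** Fix $N\ge2$, $\phi>0$, the functions $\rho_y,\rho_z$, and $\epsilon>0$. There are a switching signal, satisfying Assumption 1 for some $\nu$ and having a dwell time, and a solution of (4), (5) on $[0,\infty)$ satisfying (3), such that

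$$\limsup_{t\to\infty}\Delta(x(t))\ge(N-1)p-\epsilon,\qquad \limsup_{t\to\infty}\Delta(v(t))\ge(N-1)q-\epsilon.$$

The errors on active edges do not tend to zero.

*Proof.* We steer the chain from one position boundary to the other, reverse its velocities by Lemma 4, and repeat.

Append $\omega=(\rho_y-p,\rho_z-q)$ to the state, so that (15) becomes autonomous in $X=(y,z,\omega)$ for each fixed graph. Fix $q_1\in(0,q)$, and set $T=p/q_1$ and $X_*=(-p\mathbf 1,q_1\mathbf 1,0)$.

*Phase I.* Starting from $X$, use the following schedule:

- no edge is active for time $T$;
- edges $1,\dots,n$ are active one at a time, for times $d_1,\dots,d_n$;
- no edge is active for time $T+h-\sum_l d_l$.

The final value $Y(X,h,d)$ of $y$ is given by a composition of flows. Allowing negative times, it is smooth near $(X_*,0,0)$, since edges are active only near $(y,z)=(0,q_1\mathbf 1)$. At that point $F_l=F_*:=\phi f(q_1/q)>0$. Hence

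$$Y(X_*,h,0)=(p+q_1h)\mathbf 1,\qquad \partial_dY(X_*,0,0)=-TF_*L.$$

By the implicit function theorem, the equation $Y=y^*$ has a smooth solution $d(X,h,y^*)$ near $(X_*,0,p\mathbf 1)$, and

$$d(X_*,h,p\mathbf 1)=\frac{q_1h}{TF_*}\,b+O(h^2).$$

Let $\zeta(X,y^*)$ be the resulting final value of $z$. At $(X_*,p\mathbf 1)$ it equals $q_1\mathbf 1+O(h)$, and $L^{-1}(2q_1\mathbf 1)=2q_1b$ has positive entries. We may therefore fix a small $h>0$, and then an arbitrarily small $r>0$, with the following property. Put

$$U=\{X:\ \|y+p\mathbf 1\|\le2r,\ \|z-q_1\mathbf 1\|\le2r,\ \omega\in[0,r]^2\}.$$

Whenever $X\in U$ and $\|y^*-p\mathbf 1\|\le2r$, the schedule respects (3) and

$$d_l>0,\qquad \sum_l d_l<T,\qquad \|\zeta\|<q,\qquad L^{-1}(\zeta+q_1\mathbf 1)\in(0,\infty)^n.$$

By compactness, these conditions hold with uniform margins.

*Phase II.* For $X\in U$, let $\hat\rho\in[p,p+r]$ be the value of $\rho_y$ after time $2T+h$. Define

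$$a=L^{-1}\big(\zeta(X,\hat\rho\mathbf 1)+q_1\mathbf 1\big),\qquad y_l^*=(1-\eta/a_l)\hat\rho.$$

Run Phase I with target $y^*$. It ends with $z^-=\zeta(X,\hat\rho\mathbf 1)+O(\eta)$, so $z^--La=-q_1\mathbf 1+O(\eta)$. Then activate all edges as in Lemma 4. The result is

$$y=\rho_y\mathbf 1+O(\eta),\qquad z=-q_1\mathbf 1+o(1),$$

uniformly in $X\in U$. For one fixed small $\eta$, the cycle therefore always ends with $(-y,-z,\omega)\in U$. By symmetry, it can be repeated forever with alternating signs.

*Phase III.* Choose $t_*$ with $\omega(t_*)\in[0,r]^2$. Keep all edges inactive until $t_*$, and choose the initial state so that free motion gives $(y,z)=(-p\mathbf 1,q_1\mathbf 1)$ at $t_*$. Then run the cycles, ending a window at the end of each cycle.

Each window contains the whole path and has length at most $t_*+2T+h+\delta$. All constant-graph intervals have length at least the minimum of $T$, $h$, $\delta$ and the uniform lower bound on the $d_l$. At the end of every cycle,

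$$|x_1-x_N|\ge n(p-2r),\qquad |v_1-v_N|\ge n(q_1-2r).$$

Taking $q_1$ close to $q$ and $r$ small proves both inequalities. During the last part of every cycle, all edges are active and $|y_l|$ is close to $p$, which proves the final claim. ∎

**Remark 2.** The parameter conditions in [6, Theorem 1] involve neither the graphs nor $\nu$, and they are met by the gain and performance functions simulated in [6]. Theorem 2 therefore contradicts the convergence asserted there. In that proof, the decrease of the potential function is derived when the transformed errors exceed a threshold, but it is later used at all times.

**Theorem 3.** Fix $\rho_y$ and $\rho_z$. In each statement below, the switching signal satisfies Assumption 1 and has a positive dwell time.

(a) Let $N\ge3$, $\nu>0$ and $\gamma>\gamma_N$. For some signal with windows of length $\nu$, there are an admissible trajectory and $C>0$ such that $\Delta(x(t))\ge(N-1)p+Ce^{-\gamma t}$ for all $t\ge0$.

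(b) Let $H$ be any connected graph on the agents, let $i\ne j$, and let $\epsilon>0$. For some periodic signal with union graph $H$, there is an admissible trajectory with

$$\limsup_{t\to\infty}|x_i-x_j|\ge(N-1-\epsilon)p,\qquad \limsup_{t\to\infty}|v_i-v_j|\ge(N-1-\epsilon)q.$$

(c) Let $N=3$ and $\nu>0$. For some signal with windows of length at most $\nu$, there is a trajectory that satisfies Assumption 2 and the position bound in (3), but has $\Delta(x(t))\to\infty$.

*Proof.* (a) Let $\ell_k$ be the piecewise linear interpolant on $\mathbb R$ of $e^{-\gamma t}$ at the nodes $m\nu$ with $m\equiv k\pmod 2$. Thus $\ell_{k-1}=\ell_{k+1}$. At a node of $\ell_k$,

$$\ell_k-\cos(\pi/N)\ell_{k+1}=e^{-\gamma m\nu}\big(1-\cos(\pi/N)\cosh(\gamma\nu)\big)<0.$$

Since $\ell_{k+1}(t+\nu)=e^{-\gamma\nu}\ell_k(t)$, a single $\tau\in(0,\nu/3)$ makes this difference negative within $2\tau$ of every node of $\ell_k$.

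Let $\tilde\ell_k$ be the convolution of $\ell_k$ with a smooth even probability density supported in $(-\tau,\tau)$. For $\eta>0$, put

$$R_k=pb_k+\eta\mu_k\tilde\ell_k,\qquad x=\sum_{k=1}^{N-1}R_k(\mathbf e_k-\mathbf e_{k+1}).$$

Activate edge $(k,k+1)$ on $[m\nu-\tau,m\nu+\tau)$ for $m\equiv k\pmod 2$. Every window $[m\nu,(m+1)\nu)$ contains all path edges, and $\tau$ is a dwell time. Assumption 2 holds because $\ddot R_k=0$ whenever edge $(k,k+1)$ is inactive. By (2),

$$y_k=p+2\eta\mu_k\big(\tilde\ell_k-\cos(\pi/N)\tilde\ell_{k+1}\big),$$

which is less than $p$ while the edge is active. The functions $\tilde\ell_k$ and their derivatives are bounded on $[0,\infty)$. So for small $\eta$ we also have $y_k>0$ and $|z_k|<q$, and (3) holds. Finally, convexity gives $\tilde\ell_k\ge\ell_k\ge e^{-\gamma t}$, whence

$$x_1-x_N=R_1+R_{N-1}\ge(N-1)p+2\eta\mu_1e^{-\gamma t}.$$

(b) A *move* along a tree edge $(k_1,k_2)$ adds a multiple of $\mathbf e_{k_1}-\mathbf e_{k_2}$ to a vector $w$. It is allowed if $|w_{k_1}-w_{k_2}|<1$ both before and after. Moves are reversible, and a finite sequence of increments remains allowed under small perturbations of the starting vector. If $w$ is constant on a subtree, every sufficiently small zero-sum perturbation on that subtree can be produced by moves.

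We claim that on a tree with $n'$ nodes, any chosen entry can be moved from the zero vector to any value of modulus less than $(n'-1)/2$. We use induction, with nothing to prove for $n'=1$.

Delete an edge $(k_1,k_2)$, leaving subtrees with $n_1$ and $n_2$ nodes. Let $w^d$ equal $dn_2/n'$ on the first subtree and $-dn_1/n'$ on the second. Suppose that

$$|d|<\frac{n'}2=\frac{n_1-1}2+\frac{n_2-1}2+1.$$

By induction, moves within the subtrees lead from $w^d$ to a vector with $|w_{k_1}-w_{k_2}|<1$. Make a small move along $(k_1,k_2)$, undo the earlier moves, and level each subtree. In this way $w^d$ is joined to every $w^{d'}$ with $d'$ near $d$. Since the interval $|d|<n'/2$ is connected, all these $w^d$ are reachable from $w^0=0$.

Further moves within the first subtree now give any chosen entry there any value of modulus less than $n_2/2+(n_1-1)/2=(n'-1)/2$. The same holds for the second subtree, and the claim follows.

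Apply this construction to a spanning tree of $H$, deleting an edge that separates $i$ from $j$. Then $w_i-w_j$ can be brought arbitrarily close to $N/2+(n_1-1)/2+(n_2-1)/2=N-1$.

Take a sequence of moves from $0$ to a vector with $w_i-w_j>N-1-\epsilon$ and back, and add a null move on every edge of $H$. Let $W:[0,1]\to\mathbb R^N$ perform these moves smoothly and monotonically in consecutive time slots, and be constant near the ends of each slot. In each slot, only the corresponding edge is active. Run three stages, resetting the time origin at each:

$$x=pW(t/T_1),\qquad\text{then}\qquad v=qW(t/T_2),\qquad\text{then}\qquad v=-qW(t/T_2).$$

All three stages satisfy Assumption 2. For large $T_1$, the velocities in the first stage are small. For small $T_2$, the positions in the other two stages are small. Thus (3) holds. The state returns to $x=v=0$, and periodic repetition proves (b).

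(c) Start with all agents at rest, $x_1=x_2=0$ and $x_3=1$. Agent 2 shuttles between the other two, as follows. It rides with one of them for time $\nu/4$. Equal and opposite impulses then launch it so that it meets the other after time $\nu/4$. There, equal and opposite impulses equalize their velocities, and the next ride begins.

The launching impulse has size $4(x_3-x_1)/\nu+v_3-v_1>0$. By induction, every impulse on an outer agent points outward. So $v_3-v_1$ is nondecreasing and is positive after the first launch. Hence $x_3-x_1\to\infty$.

Replace each impulse by a symmetric smooth pulse with the same center and integral. This changes the motion only during the pulse. Activate an edge during each ride and its adjoining pulses. If the pulses are short enough, linked agents remain within distance $p$. Ending a window at the middle of every second flight gives Assumption 1, with dwell time $\nu/16$. ∎

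**Remark 3.** A fixed path with $y_l=p+\eta e^{-g_yt}$ and small $\eta>0$ is admissible. Together with Theorems 1 and 3(a), this shows that the worst-case decay exponent of the excess $\max\{\Delta(x)-(N-1)p,0\}$ is exactly $\min\{g_y,\gamma_N\}$. The network inherits the prescribed rate if

$$\cosh(g_y\nu)\cos(\pi/N)<1,$$

and it need not if the reverse strict inequality holds. This sharpness is over all reciprocal inputs and all dwell times. We do not claim it for protocol (4) or for a fixed dwell time.

**Remark 4.** Part (b) applies even when $H$ is a star and $i,j$ are neighbors, so the diameter of the union graph cannot replace $N-1$. Part (c) identifies a benefit of full-state specifications: the velocity bound is what turns position bounds on links into a position bound for the network.

## IV. Numerical Example

We evaluate the formulas for the data of [6]. There $N=5$, and three graphs alternate every $0.1$ s, so $\nu=0.3$. The performance functions are $\rho_y=4.9e^{-1.5t}+0.1$ and $\rho_z=4.9e^{-0.8t}+0.1$.

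Since $\gamma_5\approx2.25>1.5$, we may take $\beta=1.5$. Then $\theta\approx0.4355$, $K\approx8.43$ and $A=6.4$. Every admissible trajectory satisfies, for all pairs $i,j$ and all $t\ge0$,

$$|x_i-x_j|\le0.4+54e^{-1.5t},\qquad |v_i-v_j|\le0.4+19.6e^{-0.8t}.$$

For the same $\nu$, the critical rate depends on $N$ as follows.

| $N$ | 5 | 7 | 8 | 50 |
|---|---|---|---|---|
| $\gamma_N$ | 2.25 | 1.55 | 1.34 | 0.21 |

Thus the prescribed rate $1.5$ is guaranteed network-wide for up to seven agents. From eight agents on, the link specifications, reciprocity and the window length no longer imply it.

## V. Conclusion

For reciprocally coupled double integrators on jointly connected graphs, full-state bounds on active links control every pair of agents. The worst-case steady-state factor is $N-1$, the same as on a fixed path, and it is already the worst case for the protocol of [6]. Longer outages slow the approach to this level, with critical rate $\gamma_N$, but do not raise the level. The best rate for a fixed dwell time and the best constants for unequal edge bounds remain to be determined.
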